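# Attainable MSD Curves of Diffusion LMS Networks under Independent Transmission Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady-state mean-square deviation (MSD) of diffusion LMS as a function of the transmission error probability $p$. The regressors are white and Gaussian, and links fail independently with a common probability $p\le b<1$. Ghazanfari-Rad and Labeau observed that this curve need not be monotonic. We show that it can have any shape. For small step-sizes, every continuous curve between zero and the non-cooperative MSD is approximated by the global MSD of a network of identical nodes using the relative degree rule.

We then determine how the step-size $\mu$ limits this freedom. The largest number of alternating rises and falls of a fixed relative size $\varepsilon<1$ has order $\mu^{-1/2}$ as $\mu\to0$. At a fixed step-size it has order $\ln(1/\varepsilon)$ as $\varepsilon\to0$. We find the constant in the second law exactly for fully correlated regressors, and up to a factor tending to one as $\mu\to0$ for any common correlation index, including zero. These constructions use very large networks with unbounded degrees. A separate example gives arbitrarily many oscillations on trees of maximum degree five.

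## I. Introduction

Diffusion adaptation lets the nodes of a wireless sensor network estimate a common parameter by exchanging estimates with their neighbors [2]. Some of these exchanges fail. The failure probability is partly a design variable, because it depends on transmit power, sleep schedules and channel access. A designer therefore needs to know how the steady-state error varies with it.

Ghazanfari-Rad and Labeau [1] derived the exact MSD of combine-then-adapt diffusion LMS with transmission errors. They found that the MSD curve need not be increasing. In their seven-node example the global MSD is smallest at $p=0.06$, and they explain the effect by unequal noise variances. Later work gave mean-square analyses for general asynchronous networks [3] and fading links [4]. For consensus, [5] treats small failure probabilities and [6] bounds the error caused by random updates. To our knowledge, none of these studies determines which MSD curves can occur, or how many local minima they can have.

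This article addresses both questions for independent errors with a common probability $p\le b<1$. We first bound the oscillations of the MSD curve in terms of the step-size, whatever the size and topology of the network. We then construct networks of identical nodes that approximate any continuous curve between zero and the non-cooperative level when the step-size is small. Such networks also attain the bound on the number of small oscillations. The constant is exact for fully correlated regressors, and asymptotically exact as $\mu\to0$ otherwise. Finally, we show that repeated oscillation occurs on trees of bounded degree.

The closest ideas come from simulating an $f(p)$-coin with a $p$-coin [7]. Nacu and Peres [8] use Bernstein polynomials for that problem and relate exponential running-time tails to analyticity. We borrow both viewpoints. In our setting the computation must be performed by the topology alone, and its output is the collision probability of two random walkers. Reliability polynomials with many inflection points [9] are a more distant analogue.

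Section II derives the restrictions on MSD curves, and Section III constructs networks with prescribed curves. Section IV counts the oscillations. Section V treats bounded degrees, and Section VI concludes. Two longer derivations are given in the appendices.

## II. Analysis of the MSD Curve of an Arbitrary Network

### A. Problem Formulation

Consider a finite undirected graph. Let $\mathcal N_k$ be the neighborhood of node $k$, including $k$, and let $n_k=|\mathcal N_k|$. Each directed transmission fails with probability $p=1-q$, independently across links and time and independently of the data. Let $\mathcal S_{k,i}$ consist of $k$ and the neighbors it hears at time $i$. The algorithm of [1] is

$$
\boldsymbol\phi_{k,i}=\sum_{l\in\mathcal S_{k,i}}a_{k,l,i}\boldsymbol w_{l,i},\qquad
\boldsymbol w_{k,i+1}=\boldsymbol\phi_{k,i}+\mu_k\big(d_{k,i}-\boldsymbol u_{k,i}^T\boldsymbol\phi_{k,i}\big)\boldsymbol u_{k,i},\tag{1}
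$$

where $d_{k,i}=\boldsymbol u_{k,i}^T\boldsymbol w^o+v_{k,i}$. The regressors are zero-mean, jointly Gaussian and i.i.d. in time, with $E[\boldsymbol u_{k,i}\boldsymbol u_{l,i}^T]=\rho_{kl}\sigma_{u_k}\sigma_{u_l}I_M$ and $\rho_{kk}=1$. The noises have zero mean and variances $\sigma_{v_k}^2>0$. They are independent of one another and of the regressors.

We call a combining rule a *ranking rule* if $a_{k,l,i}$ is the probability that $l$ is the first member of $\mathcal S_{k,i}$ in a random ordering of $\mathcal N_k$. The law of the ordering must not depend on $i$ or $p$. Ordering by independent exponential variables with rates $\gamma_l>0$, as in random utility theory [10], gives

$$
a_{k,l,i}=\frac{\gamma_l}{\sum_{m\in\mathcal S_{k,i}}\gamma_m},\qquad l\in\mathcal S_{k,i}.\tag{2}
$$

The scores $\gamma_l=n_l$ give the relative degree rule, and $\gamma_l=\sigma_{v_l}^{-2}$ gives the relative variance rule. For a common $p$, the enhanced relative degree rule of [1] equals the relative degree rule. Fixed convex weights, with lost weight returned to the receiver, also form a ranking rule: put $l$ first with probability equal to its weight, followed by $k$ if $l\ne k$.

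Write $x_k=\mu_k\sigma_{u_k}^2$ and

$$
\eta_{kl}=(1-x_k)(1-x_l)+(M+1)x_kx_l\rho_{kl}^2,\qquad c_k=M\mu_k^2\sigma_{u_k}^2\sigma_{v_k}^2.\tag{3}
$$

We always assume the stability condition $0<x_k<2/(M+2)$ of [1]. Then $\eta:=\max_k\eta_{kk}<1$, and the Cauchy–Schwarz inequality gives $0<\eta_{kl}\le\eta$. With $c=\max_kc_k$, the normalized local curves are

$$
F_k(p)=\frac{1-\eta}{c}\lim_{i\to\infty}E\|\boldsymbol w_{k,i}-\boldsymbol w^o\|^2.\tag{4}
$$

The global curve $F$ is their average. For identical nodes, $F$ is the global MSD divided by the non-cooperative MSD.

### B. Mean-Square Analysis

Let $P_{kl}(i)=E[(\boldsymbol w_{k,i}-\boldsymbol w^o)^T(\boldsymbol w_{l,i}-\boldsymbol w^o)]$. As in [1], Gaussian moment factoring gives $E[(I-\mu_k\boldsymbol u_k\boldsymbol u_k^T)(I-\mu_l\boldsymbol u_l\boldsymbol u_l^T)]=\eta_{kl}I$. Hence

$$
P_{kl}(i+1)=\eta_{kl}\sum_{m,n}E[a_{k,m,i}a_{l,n,i}]\,P_{mn}(i)+c_k\mathbf 1\{k=l\}.\tag{5}
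$$

We use the standard two-walker representation of random averaging (see, e.g., [11]). At each step a fresh error pattern is drawn. Given that pattern, two walkers $X_t$ and $Y_t$ move independently, each using the combining weights of its current node. Recursion (5) is a contraction in the maximum norm, and iterating it gives

$$
F_k(p)=(1-\eta)\sum_{t\ge0}\eta^tE_p[W_t],\qquad
W_t=\frac{c_{X_t}}{c}\,\mathbf 1\{X_t=Y_t\}\prod_{j=0}^{t-1}\frac{\eta_{X_jY_j}}{\eta},\tag{6}
$$

where $X_0=Y_0=k$. Since $0\le W_t\le1$, we have $0\le F_k\le1$.

### C. Dependence on the Error Probability

Under a ranking rule, the walkers can be simulated from a single stream of independent link outcomes. A walker draws an ordering and inspects its incoming links in that order. It stops at the first successful link or at its own node. A link already inspected during the current step keeps its outcome, and any other link takes the next outcome in the stream.

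Each search stops no later than its first new success. Thus $t$ steps of both walkers read nothing beyond the $2t$-th success. Let $G_j$ count the failures between successes $j-1$ and $j$. The $G_j$ are independent, with $\Pr(G_j=g)=qp^g$ for $g\ge0$. Averaging over the orderings gives functions $\varphi_t$ with values in $[0,1]$, not depending on $p$, such that

$$
E_p[W_t]=\sum_{g_1,\dots,g_{2t}\ge0}\varphi_t(g_1,\dots,g_{2t})\prod_{j=1}^{2t}(1-p)p^{g_j}.\tag{7}
$$

Replace $p$ by a complex $z$ with $|z|<1$. The series is analytic, and its modulus is at most $\beta(z)^{2t}$, where $\beta(z)=|1-z|/(1-|z|)$.

Now substitute $z=\tanh^2(s/2)$ and write $y=\operatorname{Im}s$. This maps the strip $|y|<\pi/2$ onto the unit disc, identifying exactly $s$ and $-s$. Since $|\cosh(s/2)|^2-|\sinh(s/2)|^2=\cos y$,

$$
\beta(z)=1/\cos y.\tag{8}
$$

Let $\Omega_\theta$ be the image of the strip $|y|<\theta$, and put $h=\arccos\sqrt\eta$. Summing (6) on $\Omega_h$ gives

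$$
|F_k(z)|\le\frac{1-\eta}{1-\eta/\cos^2y}=\frac{\sin^2h\,\cos^2y}{\sin^2h-\sin^2y}.\tag{9}
$$

The right side is at most $2$ for $|y|\le h/2$. Cauchy's estimate then gives $|dF_k/ds|\le4/h$ for real $s$, that is,

$$
|F_k'(p)|\le\frac{4}{h\sqrt p\,(1-p)},\qquad 0<p<1.\tag{10}
$$

We summarize these findings.

**Result 1.** *In the model of Section II-A with any ranking rule, every local and global curve extends analytically to $\Omega_h$ and satisfies (9) and (10). These bounds do not depend on the size or topology of the network.*

## III. Networks with Prescribed MSD Curves

From now on, fix $M$, $b\in(0,1)$ and $\rho\in[0,1]$. Let $\ell=2\operatorname{artanh}\sqrt b$, so that $p\in[0,b]$ corresponds to $s\in[0,\ell]$.

A *homogeneous network* is a connected network that uses the relative degree rule, has common values $\mu,\sigma_u^2,\sigma_v^2$, and has $\rho_{kl}=\rho$ for $k\ne l$. Put $x=\mu\sigma_u^2$. The off-diagonal value of $\eta_{kl}$ and its associated angle are

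$$
\eta_\rho=(1-x)^2+(M+1)x^2\rho^2,\qquad h_\rho=\arccos\sqrt{\eta_\rho}.
$$

Thus $h\le h_\rho<\pi/2$, and $h_\rho=h$ when $\rho=1$. Both angles are asymptotic to $\sqrt{2x}$ as $x\to0$.

For a given $x$, let $\mathcal F$ be the closure of the set of global curves of homogeneous networks, in the uniform norm on $[0,b]$. A curve has *$J$ swings of size $\varepsilon$* if there are points $0\le p_0<\dots<p_J\le b$ whose increments $F(p_j)-F(p_{j-1})$ alternate in sign and have magnitude at least $\varepsilon$. Let $S(\varepsilon)$ be the largest such $J$ over homogeneous networks.

### A. Two Basic Families

For $n\ge1$, a function $\varphi(G_1,\dots,G_n)$ with values in $[0,1]$, and $\chi(p)$ equal to either $1$ or $p$, define

$$
U_1(p)=1-\eta^{n+1}+\eta^{n+1}E_p[\varphi],\tag{11}
$$

$$
U_2(p)=1-\eta^2+\eta^2\eta_\rho^{\,n+1}\chi(p)\,q^2\,\big(E_p[\varphi]\big)^2.\tag{12}
$$

The first function arises when the walkers travel together and then decide whether to separate. The second arises when they separate, collect independent observations, and then try to meet. Separation doubles the number of observations per step, as is needed to match the exponent $2t$ in (7).

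Let $\mathcal U$ be the closed convex hull of all the functions (11) and (12). Appendix A shows that

$$
\mathcal U\subseteq\mathcal F.\tag{13}
$$

The same curves occur under the relative variance rule used in the seven-node example of [1]. Indeed, give node $k$ the parameters $n_k\mu$, $\sigma_u^2/n_k$ and $\sigma_v^2/n_k$. This leaves (3) unchanged and makes $\sigma_{v_k}^{-2}$ proportional to $n_k$.

### B. Continuous Curves

Let $f:[0,b]\to[0,1]$ be continuous, and extend it by the constant $f(b)$ to $[0,1]$. Choose $\varphi=f(\#\{j:G_j>0\}/n)$. Since $\Pr(G_j>0)=p$, the expectation $E_p[\varphi]$ is the Bernstein polynomial $B_nf$. Therefore

$$
\|U_1-f\|_\infty\le(n+1)(1-\eta)+\|B_nf-f\|_\infty.\tag{14}
$$

The second term tends to zero as $n\to\infty$. For fixed $n$, the first tends to zero with $x$.

To count swings, fix $\varepsilon\in(0,1)$ and put $\delta=(1-\varepsilon)/6$. For small $x$, take $n=\lfloor\delta/(1-\eta)\rfloor-1$ and $J=\lfloor2b\delta\sqrt n\rfloor$. Let $f$ alternate linearly between $0$ and $1$ on $J$ equal subintervals of $[0,b]$. Its Lipschitz constant is $J/b$, so the binomial variance gives $\|B_nf-f\|_\infty\le J/(2b\sqrt n)\le\delta$.

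By (13) and (14), some network is within $3\delta$ of $f$, and hence $S(\varepsilon)\ge J$. Conversely, $|dF/ds|\le4/h$ gives $S(\varepsilon)\le4\ell/(h\varepsilon)$. We have proved the following.

**Result 2.** *Let $f:[0,b]\to[0,1]$ be continuous and let $\delta>0$. For all sufficiently small $x=\mu\sigma_u^2$, some homogeneous network satisfies $|F-f|<\delta$ on $[0,b]$. Moreover, for each fixed $\varepsilon\in(0,1)$, $S(\varepsilon)=\Theta(x^{-1/2})$ as $x\to0$.*

### C. Analytic Curves

At a fixed step-size, Result 1 permits only analytic curves. Appendix B obtains a converse by realizing $q^2\cos\omega s$ with amplitude $e^{-h_\rho\omega}$, up to a polynomial factor, and superposing the frequencies.

**Result 3.** *Fix $x\in(0,2/(M+2))$ and $\theta\in(h_\rho,\pi/2)$. There is $\kappa>0$ such that*

$$
1-\tfrac12\eta^2+\kappa(1-p)^3g(p)\in\mathcal F\tag{15}
$$

*for every $g$ that is analytic on $\Omega_\theta$, bounded by one there, and real on $[0,1)$.*

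## IV. Counting the Oscillations

Besides $S(\varepsilon)$, we consider how many error probabilities must be tested to determine a curve. Let $Q(\varepsilon)$ be the smallest size of a set in $[0,b]$ such that any two members of $\mathcal F$ that agree on it differ by at most $\varepsilon$ on $[0,b]$. Results 1 and 3 reduce both counts to approximation theory, where such quantities are classically governed by a conformal modulus [12].

### A. Change of Variable

Let $\mathsf K(\xi)$ be the complete elliptic integral of the first kind with modulus $\xi$. For $0<\theta<\pi/2$, define

$$
\xi=\tanh^2\frac{\pi\ell}{4\theta},\qquad
C(\theta)=\frac{2\,\mathsf K(\xi)}{\pi\,\mathsf K\big(\sqrt{1-\xi^2}\big)},\qquad R=e^{1/C(\theta)}.\tag{16}
$$

Let $\mathcal E_R$ be the open elliptical region with foci $\pm1$ whose semiaxes sum to $R$. By Schwarz's formula [13], the odd function

$$
w\mapsto\sqrt\xi\,\operatorname{sn}\!\Big(\tfrac{2\mathsf K(\xi)}{\pi}\arcsin w;\ \xi\Big)
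$$

maps $\mathcal E_{\sqrt R}$ conformally onto the unit disc, and maps $[-1,1]$ onto $[-\sqrt\xi,\sqrt\xi]$. The function $\tanh(\pi s/(4\theta))$ does the same for the strip $|y|<\theta$ and the interval $[-\ell,\ell]$.

Equating the two defines an odd conformal map $s\mapsto w$. The map $w\mapsto2w^2-1$ takes $\mathcal E_{\sqrt R}$ onto $\mathcal E_R$ and identifies exactly opposite points. Hence $\Phi(z)=2w^2-1$ maps $\Omega_\theta$ conformally onto $\mathcal E_R$, and maps $[0,b]$ increasingly onto $[-1,1]$.

### B. Upper Bounds

Take $\theta<h$. By (9), every $F\circ\Phi^{-1}$ is bounded on $\mathcal E_R$ by a constant $B_\theta$ that does not depend on the network. Its polynomial interpolant at $n+1$ Chebyshev points therefore has error at most $4B_\theta R^{-n}/(R-1)$ on $[-1,1]$ [14, Theorem 8.2]. This estimate passes to uniform limits.

Choose the smallest $n$ that makes this bound less than $\varepsilon/2$. Then $Q(\varepsilon)\le n+1$. If $F$ has $J$ swings of size $\varepsilon$, the interpolant has $J$ nonzero alternating increments. Its derivative then has at least $J-1$ zeros, so $S(\varepsilon)\le n$. Both counts are thus at most $C(\theta)\ln(1/\varepsilon)+O(1)$. This argument uses only Result 1, so it also applies to local curves, unequal nodes and all ranking rules.

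### C. Lower Bounds

Take $\theta>h_\rho$, and let $P$ be a real polynomial of degree $n$ with $\max_{[-1,1]}|P|=1$. Bernstein's inequality gives $|P|\le R^n$ on $\mathcal E_R$. Thus (15) applies to $g=\pm R^{-n}P\circ\Phi$. Put $\Delta_n=\kappa(1-b)^3R^{-n}$.

If $P$ is the Chebyshev polynomial, the function (15) has $n$ swings of size $2\Delta_n$. A sufficiently close network curve has $n$ swings of size $\Delta_n$.

If instead $P$ vanishes at the images of $n$ prescribed points, the two signs give members of $\mathcal F$ that agree at those points. They differ elsewhere by at least $2\Delta_n$.

Hence $S(\varepsilon)\ge n$ and $Q(\varepsilon)>n$ whenever $\varepsilon\le\Delta_n$. Since $C$ is continuous, we may let $\theta\uparrow h$ in the upper bounds and $\theta\downarrow h_\rho$ in the lower bounds. For small $\theta$, the classical expansion $\mathsf K(\xi)=\ln\big(4/\sqrt{1-\xi^2}\big)+o(1)$ as $\xi\to1$ gives $C(\theta)\sim\ell/(\pi\theta)$. This establishes the main result.

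**Result 4.** *For homogeneous networks with any fixed $x\in(0,2/(M+2))$,*

$$
C(h_\rho)\le\liminf_{\varepsilon\to0}\frac{S(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{S(\varepsilon)}{\ln(1/\varepsilon)}\le C(h),\tag{17}
$$

*and the same holds for $Q(\varepsilon)$. For $\rho=1$, both limits exist and equal $C(\arccos\sqrt\eta)$. For every $\rho\in[0,1]$, both ends of (17) are asymptotic to*

$$
\frac{\sqrt2\,\operatorname{artanh}\sqrt b}{\pi\sqrt{\mu\sigma_u^2}}\qquad\text{as }\mu\sigma_u^2\to0.\tag{18}
$$

As an illustration, take $M=200$ and $\mu=0.001$ as in [1], with $\sigma_u^2=0.5$, $b=0.9$ and spatially independent regressors. Both ends of (17) then lie between $36.7$ and $37.8$.

## V. Networks of Bounded Degree

The networks behind (13) have very unequal degrees. On sparse graphs we use a different mechanism, similar to a Parrondo ratchet [15]: errors create a drift along a periodic pattern of degrees.

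### A. Construction

Consider a homogeneous network formed by a path whose nodes alternate between *hubs* and *connectors*. Leaves are attached only to hubs. A connector has score $n_k=3$, and a hub with $j$ leaves has score $3+j$.

A single walker has transition matrix $E[a_{k,l,i}]$. Because the graph is a tree, its stationary law $\pi$ satisfies detailed balance. A hub sends the walker left and right with equal probabilities, which depend only on its score and on $p$. A connector between hubs with scores $\alpha$ on the left and $\gamma$ on the right sends it right with probability

$$
\frac{q\gamma}{3+\alpha+\gamma}\Big(1+\frac{p\alpha}{3+\gamma}\Big).
$$

The probability of a move to the left is obtained by exchanging $\alpha$ and $\gamma$. Crossing a block with hub scores $(3,4,5,3)$ or $(3,4,6,3)$ therefore changes $\ln\pi$ by, respectively,

$$
\lambda_1=\ln\frac{(1+\frac{3p}7)(1+\frac p2)(1+\frac{5p}6)}{(1+\frac{2p}3)(1+\frac{5p}7)(1+\frac{3p}8)},\qquad
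\lambda_2=\ln\frac{(1+\frac{3p}7)(1+\frac{4p}9)(1+p)}{(1+\frac{2p}3)(1+\frac{6p}7)(1+\frac p3)}.
$$

A reversed block gives the opposite change, and a flat block $(3,3)$ gives none. Consecutive blocks share their end hubs. We extend the path by two nodes at each end, so that these formulas also hold at the terminal hubs.

Both $\lambda_1$ and $\lambda_2$ vanish at $p=0$, with derivatives $1/168$ and $1/63$. They are not proportional, because the rational function $\lambda_2'$ has a pole at $p=-1$ and $\lambda_1'$ does not. So there is a nondegenerate compact interval $I\subset(0,b)$ on which both are positive and $\tau=\lambda_1/\lambda_2$ is strictly monotone.

Given $J$, choose $p_0<\dots<p_J$ in $I$ such that each $\tau_j=\tau(p_j)$ is rational. Let $\Lambda$ be a large common multiple of the denominators of the $\tau_j^2$. We place $J+1$ *stations* along the path at which $\ln\pi$ equals, up to a common additive term,

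$$
H_j=\Lambda(2\tau_j\lambda_1-\tau_j^2\lambda_2)=\Lambda\lambda_2\big(\tau^2-(\tau-\tau_j)^2\big).
$$

Each difference $H_{j+1}-H_j$ is an integer combination of $\lambda_1$ and $\lambda_2$. We realize it with all descending blocks first and all ascending blocks last. An even station is a single hub, and an odd station is a stretch of $\Lambda$ flat blocks.

Summing geometric series shows that the unnormalized mass between stations $j$ and $j+1$ is at most $C_1(e^{H_j}+e^{H_{j+1}})$, where $C_1$ depends only on $I$. At $p=p_j$, every other station lies below $H_j$ by an amount proportional to $\Lambda$.

### B. Steady-State Behavior

For $p<1$ the pair $(X_t,Y_t)$ is irreducible and aperiodic. Let $\Gamma(p)$ be its stationary probability of $X=Y$. Every factor $\eta_{X_jY_j}$ in (6) lies in $[\eta_\rho,\eta]$, and $(1-\eta)/(1-\eta_\rho)\to1$ as $x\to0$. Hence $F_k(p)\to\Gamma(p)$ as $x\to0$, for every $k$.

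Let $j$ be even and $p=p_j$. For large $\Lambda$, station $j$ has stationary mass at least $1/(2C_1+2)$. Walkers with a common starting node are i.i.d. given the error patterns, so Jensen's inequality gives $\Pr(X_t=Y_t=l)\ge\Pr(X_t=l)^2$. Thus $\Gamma(p_j)\ge(2C_1+2)^{-2}$.

Now let $j$ be odd and $p=p_j$. Fix $n$ and start the pair in its stationary law. Let $\mathcal B$ be the event that both walkers start in station $j$, more than $n$ steps from its ends. Since $\pi$ is constant on the station, the mass estimates give $\Pr(\mathcal B)\to1$ as $\Lambda\to\infty$.

On $\mathcal B$, the signed distance $D_t$ between the walkers is a martingale for $n$ steps, with increments at most $2$ in magnitude. So $|D_t|$ is a submartingale. When $D_t=0$, the walkers separate with probability at least $2q^2/3$. Therefore

$$
2\sqrt n\ \ge\ E\big[(|D_n|-|D_0|)\mathbf 1_{\mathcal B}\big]\ \ge\ \tfrac23q^2n\big(\Gamma(p_j)-\Pr(\mathcal B^c)\big).
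$$

Letting $\Lambda\to\infty$ and then $n\to\infty$ shows that $\Gamma(p_j)\to0$. We obtain the following statement.

**Result 5.** *There is $\varepsilon_0>0$, depending only on $b$, with the following property. For every $J$ and $\delta>0$, there are a tree of maximum degree at most five and points $0<p_0<\dots<p_J<b$ such that, for all sufficiently small $x$, every node of the homogeneous network on this tree satisfies*

$$
F_k(p_j)>\varepsilon_0\quad(j\text{ even}),\qquad F_k(p_j)<\delta\quad(j\text{ odd}).
$$

## VI. Conclusion

Under independent errors with a common probability $p\le b<1$, the non-monotonicity found in [1] requires no difference between the nodes. For small step-sizes, the topology alone can approximate any continuous MSD curve between zero and the non-cooperative level. The step-size limits both the number of oscillations and the number of test points needed to determine the curve, as quantified by (17) and (18).

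Two questions remain open. For $\rho<1$ at a fixed step-size, (17) brackets the constant without determining it. For bounded degrees, Result 5 gives arbitrarily many swings but no sharp rate in $\mu$.

## Appendix A: Derivation of (13)

*Schemes.* A *scheme* is a finite directed graph with layers $0,\dots,T$, whose edges go from each layer to the next. The vertices of layer $0$ are *roots*, and every other vertex has a predecessor. Each vertex has an integer rank $r(v)$. Roots have rank zero, and all ranks in a layer exceed those in the preceding layer.

Every vertex before layer $T$ has at least $L$ successors and is of one of two types.

- A *sampling* vertex has successors of distinct ranks.
- A *splitting* vertex has exactly $L$ successors. They have equal ranks and no other predecessor.

Two walkers start at the same uniformly chosen root. Edges are open independently with probability $q$. Given the open edges, each walker independently chooses a uniform successor among those of highest rank that it can reach. The probability that a walker finds no open edge before layer $T$ is at most $2Tb^L$.

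*Realization by degrees.* Add a final vertex of highest rank that succeeds every vertex of layer $T$. Put $e(v)=0$ for roots, and otherwise

$$
e(v)=3^{r(v)}+\min_{v'\to v}e(v').
$$

Induction gives $e(v)<\frac32\,3^{r(v)}$, so $e$ increases strictly along edges. Let $e^*$ be its value at the final vertex.

Fix a large integer $m$. For each $v$, divide $\{1,\dots,m^{e^*}\}$ into consecutive blocks of length $m^{e(v)}$. The network has one node $(v,A)$ for each such block $A$. Join $(v',A')$ and $(v,A)$ by an undirected link when $v'\to v$ and $A'\subseteq A$.

The network is connected, since every node has a forward path to the single copy of the final vertex. Every root has $m^{e^*}$ copies, and all other nodes together form a vanishing fraction as $m\to\infty$. The nodes reachable by forward links from a copy of a root reproduce the part of the scheme reachable from that root.

Node $(v,A)$ has one neighbor for each successor of $v$, and $m^{e(v)-e(v')}$ neighbors for each predecessor $v'$. Its score is therefore bounded if $v$ is a root. Otherwise its score is $(N_v+o(1))\,m^{3^{r(v)}}$, where $N_v$ counts the predecessors that attain the minimum. For successors of a splitting vertex, $N_v=1$.

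The node and all its backward neighbors have total score $O(m^{2\cdot3^{r(v)}})$. Each forward neighbor has score at least $m^{3\cdot3^{r(v)}}$. So whenever some forward neighbor is heard, the weights (2) converge to the uniform weights on the highest-ranked forward neighbors that are heard. This convergence is uniform over the error patterns.

Consequently, as $m\to\infty$, the first $T$ steps of the network walkers agree in law with those of the scheme, up to probability $2Tb^L$ and uniformly for $p\le b$. The terms $t>T$ of (6) total at most $\eta^{T+1}$. We let $m$, then $L$, then $T$ tend to infinity.

*Behavior of the two vertex types.* Number the successors of a sampling vertex $0,1,\dots$ in order of decreasing rank. A walker moves to successor $g$ with probability $qp^g$, and two walkers at that vertex move together. A tree of sampling vertices thus records independent variables $G_1,G_2,\dots$.

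At a splitting vertex, two walkers stay together with probability at most

$$
E\Big[\frac{2}{1+\mathrm{Bin}(L,q)}\Big]\le\frac2{(L+1)q}.
$$

If they separate, their successors form a uniform ordered pair of distinct vertices. Walkers at different vertices use different links and move independently.

*The function (11).* First let $\varphi$ take values in $\{0,1\}$. Use an $L$-ary tree, and label each vertex of layer $n$ by its path $(g_1,\dots,g_n)$. Make that vertex splitting if $\varphi(g_1,\dots,g_n)=0$, and make all other vertices sampling.

In the limit, the walkers are together at times $0,\dots,n$. They remain together if $\varphi=1$ and never meet again if $\varphi=0$. Formula (6) gives (11).

Placing copies of several schemes side by side averages their curves. This gives all rational convex combinations, and closure gives the others. It also gives (11) for general $\varphi$, which is a uniform limit of averages of indicators of its level sets.

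*The function (12).* Use an $L$-ary tree in which layer $1$ is splitting and all other vertices are sampling. If $\chi=1$, call every branch from the root active. If $\chi=p$, call every branch except the first active. In the limit, the walkers enter an active branch with probability $\chi(p)$.

A vertex of layer $n+2$ records a splitting index $j\in\{0,\dots,L-1\}$ followed by $(g_1,\dots,g_n)$. Add a *meeting vertex* of highest rank in layer $n+3$, followed by its own sampling tree. Join a vertex of layer $n+2$ to it when the branch is active and $\varphi(g_1,\dots,g_n)>j/L$. If no vertex qualifies, omit the meeting vertex.

In the limit, the walkers are together at times $0$ and $1$ and apart at times $2,\dots,n+2$. On an active branch, each reaches the meeting vertex independently with probability $qE_p[\varphi]$. If both reach it, they stay together. Otherwise they never meet again. The factors $\eta_{X_jY_j}$ accumulated before time $n+3$ have product $\eta^2\eta_\rho^{n+1}$, so (6) gives (12). Taking convex combinations as above proves (13).

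## Appendix B: Derivation of (15)

*An unbiased estimator.* Let $n\ge2$. Suppose that $f$ is analytic in the unit disc, is real on $[0,1)$, and satisfies $|f|\le D\beta^{n-2}$. Write $f(z)(1-z)^{-n}=\sum_jf_jz^j$ and set $\psi(j)=f_j/\binom{n+j-1}{j}$. We claim that

$$
E_p[\psi(G_1+\dots+G_n)]=f(p),\qquad|\psi|\le D\sqrt{8n}.\tag{19}
$$

The identity holds because the sum of the $G_j$ is negative binomial. For the bound, $|\psi(0)|=|f(0)|\le D$. For $j\ge1$, apply Cauchy's formula on the circle $|z|=r$ with $r=j/(n+j)$. The mean of $\beta^{-2}$ on this circle is $(1-r)/(1+r)$, so

$$
|f_j|\le D\,r^{-j}(1-r)^{1-n}.
$$

We also have $\binom{n+j-1}{j}=(1-r)\binom{n+j}{j}$. The standard estimate [16, Lemma 17.5.1] gives

$$
\binom{n+j}{j}r^j(1-r)^n\ge\frac1{\sqrt{8(n+j)r(1-r)}}\ge\frac1{\sqrt{8n}}.
$$

Together these prove (19).

*A single frequency.* For $\omega>0$, define

$$
f_+=\cos\frac{\omega s}2,\quad\chi_+=1,\qquad\qquad f_-=\frac{\sin(\omega s/2)}{\tanh(s/2)},\quad\chi_-=p.
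$$

Then $\chi_\pm f_\pm^2=(1\pm\cos\omega s)/2$. Both $f_\pm$ are even and analytic for $|y|<\pi/2$, so they are analytic functions of $z$ in the unit disc.

On that strip, $|\sin(\omega s/2)|\le\min(1,\omega|s|/2)\,e^{\omega|y|/2}$, and $|\tanh(s/2)|$ is at least a constant times $\min(1,|s|)$. Hence $|f_\pm|\le C_0(1+\omega)e^{\omega|y|/2}$ for an absolute constant $C_0\ge1$.

Let $\nu=\frac\omega2\cot h_\rho$ and $n=\lceil\nu\rceil+2$. The concave function $\omega y/2+\nu\ln\cos y$ attains its maximum at $y=h_\rho$. By (8), we may therefore apply (19) to $f_\pm$ with

$$
D=C_0(1+\omega)\,e^{\omega h_\rho/2}\,\eta_\rho^{\nu/2}\ge1.
$$

Put $B=D\sqrt{8n}$, $A=\eta^2\eta_\rho^{n+1}$ and $\alpha=A/(8B^2)$. Since $n+1-\nu\le4$ and $n=O(1+\omega)$, there is $c_0>0$, not depending on $\omega$, such that

$$
\alpha\ge\alpha_0(\omega):=c_0(1+\omega)^{-3}e^{-h_\rho\omega}.
$$

Let $\psi$ be the estimator of $f_\pm$. Average (12), with $\chi=\chi_\pm$, over the two choices $\varphi=(1+\psi/B)/2$ and $\varphi=(1-\psi/B)/2$. The average of $(E_p[\varphi])^2$ is $(1+f_\pm^2/B^2)/4$. Thus $\mathcal U$ contains

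$$
1-\eta^2+Z_\pm\pm\alpha q^2\cos\omega s,\qquad Z_\pm=\big(\tfrac14A\chi_\pm+\alpha\big)q^2.
$$

It remains to remove $Z_\pm$. Let $\hat\chi_+=1$ and $\hat\chi_-=\mathbf 1\{G_3>0\}$. The variable

$$
\hat Z_\pm=\big(\tfrac14A\hat\chi_\pm+\alpha\big)\mathbf 1\{G_1=G_2=0\}
$$

has mean $Z_\pm$. It lies in $[0,\eta^4]$, because $A\le\eta^4$ and $\alpha\le A/8$. Applying (11) with three variables and $\varphi=1-\hat Z_\pm/\eta^4$ gives $1-Z_\pm\in\mathcal U$. We average this with the preceding function and then take convex combinations of the two signs, which yields

$$
1-\tfrac12\eta^2+\zeta\,q^2\cos\omega s\in\mathcal U\qquad\text{whenever }|\zeta|\le\tfrac12\alpha_0(\omega).\tag{20}
$$

*Superposition.* Let $g$ be as in Result 3, and put $\tilde g(s)=(1-z)g(z)$. This function is even, real on the real axis and analytic for $|y|<\theta$. It satisfies

$$
|\tilde g(s)|\le|\cosh(s/2)|^{-2}\le\frac{2}{\cosh(\operatorname{Re}s)}.
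$$

Shifting the contour in its Fourier integral gives

$$
\tilde g(s)=\int_0^\infty a(\omega)\cos\omega s\,d\omega,\qquad|a(\omega)|\le2e^{-\theta\omega},
$$

with $a$ real and continuous.

Since $\theta>h_\rho$, we can choose $\kappa>0$ so that $\varrho(\omega)=4\kappa e^{-\theta\omega}/\alpha_0(\omega)$ is a probability density on $(0,\infty)$. This choice does not depend on $g$. The coefficient $\zeta(\omega)=\kappa a(\omega)/\varrho(\omega)$ satisfies the bound in (20). Because $\mathcal U$ is closed and convex, we may integrate (20) against $\varrho$ and obtain

$$
1-\tfrac12\eta^2+\kappa q^3g\in\mathcal U.
$$

Together with (13), this proves (15).
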